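Claude

*Autonomous unpublished manuscript*

UDC 519.6

# On the Length of Orthonormal Coiflets with Arbitrary Dilation and Offset

We study the quadratic systems that define orthonormal coiflet filters with integer dilation $M\ge2$, order $L$ and arbitrary real offset. An iteration with a frozen approximate Jacobian is shown to converge for all these parameters. It yields a real filter of length at most $\frac32ML+CM\sqrt L$, with an absolute constant $C$. Conversely, if $L$ exceeds an absolute constant, every such filter, real or complex, is longer than $1.27ML$. Thus the length obtained by counting equations is sufficient, up to $O(\sqrt L)$, when $M=2$. For every $M\ge3$ and all large $L$, no filter of that length exists.

**Key words and phrases:** nonlinear equations, Newton-type method, generalized coiflets, $M$-band wavelets, filter length.

## 1. Introduction

Wavelet filters are often computed by applying Newton-type methods to quadratic systems whose solvability is not known in advance. Let $M\ge2$ and $L\ge1$ be integers, and let $\alpha\in\mathbb R$. A Laurent polynomial $H(z)=\sum h_kz^k$ is a *coiflet filter* of dilation $M$, order $L$ and offset $\alpha$ if

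$$\sum_{l=0}^{M-1}\big|H(e^{i(\xi+2\pi l/M)})\big|^2=1,\qquad \xi\in\mathbb R,\tag{1}$$

$$H(e^{i(\xi+2\pi l/M)})=\delta_{l0}\,e^{i\alpha\xi}+O(\xi^L),\qquad \xi\to0,\quad 0\le l<M.\tag{2}$$

Its *length* $\ell$ is the number of indices from the first nonzero coefficient to the last. The six equations from [2] on which Zhanlav, Chuluunbaatar and Ankhbayar [1] test their frozen-Jacobian methods are the case $M=L=2$, $\alpha=0$, with unknowns $2h_{-3},\dots,2h_2$.

The length is usually chosen by counting. For a real filter with $M\mid\ell$, condition (1) gives $\ell/M$ equations. The cases $l\ne0$ of (2), called the sum rules, give $(M-1)L$ more. Together they imply $|H(e^{i\xi})|=1+O(\xi^{2L})$. Since the phase is odd, the case $l=0$ adds $\lfloor L/2\rfloor$ equations and a choice of sign. Unknowns and equations therefore balance at

$$\ell_0=ML+\frac{M}{M-1}\Big\lfloor\frac L2\Big\rfloor .\tag{3}$$

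Daubechies [3] computed real solutions with $M=2$, $\alpha=0$ and $\ell=3L$ for small even $L$. Noninteger offsets were introduced and studied numerically in [4, 5], and exact solutions of low order appear in [6]. Han [7] constructed complex symmetric dyadic filters of arbitrarily high order, with offset $1/2$ and length about $4L$, and recorded the existence of a real family as an open problem [8]. For $M\ge3$, interpolatory [9] and symmetric [10, 11] orthogonal filters provide examples with $2\alpha\in\mathbb Z$. If the phase condition is dropped, length $ML$ suffices [12].

We prove that the shortest real coiflet filter satisfies

$$1.27\,ML<\ell_{\min}\le\tfrac32ML+CM\sqrt L .\tag{4}$$

The upper bound holds for all $M,L,\alpha$. The lower bound holds for all $M,\alpha$ and $L\ge L_0$, and also for complex filters. The constants $C$ and $L_0$ are absolute. Since $\ell_0\le1.25ML$ for $M\ge3$, the count (3) fails at high orders for every dilation greater than two. We know of no earlier existence theorem covering all orders and offsets, and of no earlier lower bound exceeding (3) at all high orders.

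The filters are obtained from the iteration

$$f^{(k+1)}=f^{(k)}-J^{-1}\Phi(f^{(k)}),\qquad f^{(0)}=0,\quad k=0,1,\dots\tag{5}$$

Here $\Phi(f)=0$ is a nonlinear Riemann–Hilbert problem whose solutions give Laurent polynomials, and $J$ is a fixed operator with an explicit inverse.

Writing a filter as an interpolant plus a flat correction goes back to [3]. The use of a high winding number to gain freedom in Riemann–Hilbert problems is familiar from work such as [13]. The weight in our lower bound is an analogue of the one used for incomplete polynomials [14].

## 2. Convergence Analysis

We first construct two or three polyphase components at a time. In this section $C$ and $c$ denote positive absolute constants.

Let $K\ge3$ be an integer. Write $w=e^{-y/\sqrt K+i\theta}$ with $|\theta|\le\pi$, and put

$$\tau=\sqrt K(\pi-|\theta|),\qquad \partial=K^{-1/2}\frac{d}{d\theta},\qquad S(w)=\Big(\frac{2-w-w^{-1}}4\Big)^K .$$

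Then

$$|S(w)|^{1/K}=\cosh^2\frac{y}{2\sqrt K}-\cos^2\frac\theta2,\tag{6}$$

and $S=\sin^{2K}(\theta/2)$ on the unit circle $\mathbb T$. Powers $w^\beta$ are principal, with either boundary value on the negative axis.

Let $X$ be the Sobolev space of functions on $\mathbb T$ with real Fourier coefficients and finite norm

$$\|g\|^2=\sqrt K\int_{-\pi}^{\pi}\big(|g|^2+|\partial g|^2\big)\,d\theta .$$

This is the usual $H^1$ norm on a circle of length $2\pi\sqrt K$. With $\|g\|_*=\|g\|_\infty+\|\partial g\|_\infty$, we have

$$\|g\|_\infty\le\|g\|,\quad \|g_1g_2\|\le C\|g_1\|\|g_2\|,\quad \|g_1g_2\|\le C\|g_1\|_*\|g_2\|,\quad \|S\|_*\le C.\tag{7}$$

Let $X_+\subset X$ consist of the functions without negative frequencies, extended holomorphically to the disc.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. The function $\varphi(\theta)=\theta\chi(\tau)$ is smooth, odd and periodic, and $|\partial^j\varphi|\le C$ for $j\le2$. For a parameter $\lambda\ge1$ put $n=\lceil\lambda\sqrt K\rceil$. Let $\mathcal F_n$ be the Fejér mean, with multiplier $(1-|k|/n)_+$.

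**Lemma 1.** *For $|\beta|\le1$ there is a real Laurent polynomial $E_\beta$, with exponents in $[-K-n,K+n]$, such that*

$$E_\beta=e^{i\beta\varphi}+Se_\beta\ \text{ on }\mathbb T,\qquad \|e_\beta\|\le C/\lambda,\tag{8}$$

$$|E_\beta(w^{\pm1})-w^{\pm\beta}|\le C|S(w)|\,|w|^{-n},\qquad 0<|w|\le1.\tag{9}$$

**Proof.** Let $T$ be $S$ times the principal part of $w^\beta/S$ at $w=1$. It is a real Laurent polynomial with exponents in $[-K,K-1]$. Cauchy's formula in the plane slit along the negative axis gives

$$\kappa(w):=\frac{w^\beta-T(w)}{S(w)}=-\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{x^\beta\,dx}{S(-x)(x+w)} .$$

For $0\le\theta\le\pi$, rotate the path to $x=e^{s+i/\sqrt K}$, $s\in\mathbb R$. On this ray

$$|S(-x)|\ge c\cosh^{2K}(s/2),\qquad |x+w|\ge c\,(|x|+|w|)\frac{1+\tau}{\sqrt K}.$$

Also $\int e^{|s|}\cosh^{-2K}(s/2)\,ds\le C/\sqrt K$. Differentiating under the integral, and using symmetry for $\theta<0$, we obtain

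$$|\partial^j\kappa|\le C/(1+\tau),\qquad j=0,1,2,$$

throughout the slit plane.

The function

$$p=\frac{e^{i\beta\varphi}-T}{S}=\kappa+\frac{e^{i\beta\varphi}-e^{i\beta\theta}}{S}$$

is smooth on $\mathbb T$. The last fraction is supported in $\tau\le1$, where it and its first two $\partial$-derivatives are bounded by $C$. Hence $p$, $\partial p$ and $\partial^2p$ are bounded in $L^2(\sqrt K\,d\theta)$.

Put $E_\beta=T+S\mathcal F_np$. Then $e_\beta=\mathcal F_np-p$, and Parseval's identity gives (8). Finally, $E_\beta-w^\beta=S(\mathcal F_np-\kappa)$. The maximum principle gives $|(\mathcal F_np)(w^{\pm1})|\le C|w|^{-n}$ in the disc, which proves (9). □

Now let $r\in\{2,3\}$ and $\beta_1,\dots,\beta_r\in[-\frac12,\frac12]$. Put $\Sigma=2$ if $r=2$, and $\Sigma(w)=3-E_{\beta_3}(w)E_{\beta_3}(1/w)$ if $r=3$. By (7) and (8), $\Sigma=2+S\sigma$ on $\mathbb T$, with $\|\sigma\|\le C/\lambda$. We shall solve

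$$|A|^2+|B|^2=\Sigma,\qquad \overline B=AD\qquad\text{on }\mathbb T\tag{10}$$

near the functions

$$A_*=e^{i\beta_1\varphi},\qquad B_*=e^{i\beta_2\varphi},\qquad D_*=e^{-i(\beta_1+\beta_2)\varphi}.$$

The second equation in (10) will force $A$ and $B$ to be Laurent polynomials.

The unknown is $f=(f_1,f_2,f_3)\in X_+^3$ with $f_3(0)=0$. Let $\mathcal Q(\theta)$ be the matrix for which $(u,v,d)=\mathcal Qf$ means

$$\overline{A_*}u+\overline{B_*}v=f_1,\qquad v=f_2,\qquad A_*d+D_*u=f_3.\tag{11}$$

Its entries are $0$ or $\pm e^{i\beta\varphi}$ with $|\beta|\le\frac32$. Thus $\mathcal Q$ and $\partial\mathcal Q$ are bounded and $C\sqrt K$-Lipschitz. Splitting the Fejér integral at distance $(\lambda K)^{-1/2}$ gives

$$\|\mathcal F_n\mathcal Q-\mathcal Q\|_*\le C\lambda^{-1/2}.\tag{12}$$

For a second parameter $\Lambda\ge\lambda$, put $N=\lceil\Lambda\sqrt K\rceil$ and

$$q(w)=\frac{\Lambda^{-2}w^{-N}}{1+\sqrt K(1+w)}.$$

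Then $\|q\|\le C/\Lambda$, although $q$ is large inside the disc. With $(U,V,W)=(\mathcal F_n\mathcal Q)f$, define

$$A=E_{\beta_1}+SU,\qquad B=E_{\beta_2}+S(V+q).\tag{13}$$

These functions are holomorphic in the punctured disc, with poles at $0$ of orders at most $K+n$ and $K+N$. By the maximum principle,

$$|U|,\ |V|\le C\|f\|\,|w|^{-n}.\tag{14}$$

We work in a ball $\|f\|\le\delta\le1$. We take $\delta$ small enough and $\lambda$ large enough that $|A|\ge\frac34$ on $\mathbb T$ throughout this ball.

**Lemma 2.** *Fix such $\delta$ and $\lambda$. There is a Jordan domain $\Omega\ni0$, independent of $f$ and with closure in the open disc, for which the following hold when $\Lambda\ge\Lambda_0(\lambda)$.*

*(a) $A$ has no zeros in the closed disc outside $\Omega$, and $\Psi=\Sigma/(SB)$ is holomorphic on $\overline\Omega$.*

*(b) The sum $R(f)$ of the principal parts of $\Psi/A$ in $\Omega$ belongs to $X$. Its norm and its Lipschitz constant on the ball tend to zero as $\Lambda\to\infty$, uniformly in $K$ and the $\beta_j$.*

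**Proof.** We write $C_\lambda$ for constants depending only on $\lambda$. Put $Z=|S|\,|w|^{-n-1}$. By (9) and (14), there is an absolute $C_1\ge1$ with

$$|w^{-\beta_1}A-1|\le C_1Z .$$

Where $2C_1Z\le1$ we have $|S|\le1$. Hence $|w|\ge3-2\sqrt2$ and $|A|\ge\frac15$ there.

The Laurent polynomials $E_{\beta_1}$ and $S\mathcal F_n\mathcal Q$ are bounded by $C_\lambda$ for $|y|\le2$. Their $y$-derivatives are therefore bounded by $C_\lambda$ for $|y|\le1$. The Cauchy–Schwarz inequality, applied to the Taylor series of $f$, gives

$$|f(w)-f(e^{i\theta})|\le C\sqrt y\,\|f\| .$$

Consequently there is $\eta=\eta(\lambda)\in(0,1]$ such that $|A|\ge\frac15$ for $0\le y\le\eta$. Define

$$\Omega=\{0\}\cup\{y>\eta,\ 2C_1Z>1\}.$$

Then $|A|\ge\frac15$ on the rest of the closed disc.

By (6), $Z$ increases strictly with $y$ and with $|\theta|$. Thus $\Gamma=\partial\Omega$ is a Jordan curve symmetric about the real axis. On each half of $\Gamma$ both $y$ and $\tau$ are monotone, and $\sqrt K|dw|\le|dy|+|d\tau|$. Also $Z\le C_\lambda$ on $\Gamma$.

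On $\overline\Omega\setminus\{0\}$ we have

$$|S|^{-1}\le Ce^{(\lambda+2)y},\qquad \tau\le C_\lambda(1+y).\tag{15}$$

The first bound follows from the definition of $\Omega$. The second is immediate if $y\ge\sqrt K$. If $y<\sqrt K$, it follows from the first, because (6) then gives $|S|\le\exp(y^2-\tau^2/\pi^2)$.

On the same set, (9), (14) and (15) yield

$$|B/S-q|\le Ce^{(\lambda+3)y},\qquad |\Sigma/S^2|\le Ce^{(2\lambda+6)y},\qquad |q|\ge\frac{e^{\Lambda y}}{C_\lambda\Lambda^2(1+y)}.$$

Since $y\ge\eta$, for large $\Lambda$ these imply

$$|B/S|\ge e^{\Lambda y/2},\qquad |\Psi|\le e^{-\Lambda y/4}.\tag{16}$$

In particular, the singularity of $\Psi$ at $0$ is removable. This proves (a).

For $w\in\mathbb T$,

$$R(f)(w)=\frac1{2\pi i}\oint_\Gamma\frac{\Psi(\zeta)}{A(\zeta)}\,\frac{d\zeta}{w-\zeta}.$$

By symmetry its Fourier coefficients are real. Since $1-|\zeta|\ge c\eta/\sqrt K$ on $\Gamma$, the kernel has Sobolev norm at most $C_\lambda\sqrt K$. From (15) and (16), for large $\Lambda$,

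$$\|R(f)\|\le C_\lambda\int_\Gamma e^{-\Lambda y/4}\big(|dy|+|d\tau|\big)\le C_\lambda e^{-\Lambda\eta/8}.$$

Differentiation in a direction $\dot f$ multiplies the integrand by $-S\dot U/A-S\dot V/B$. On $\Gamma$ this factor has modulus at most $C_\lambda\|\dot f\|$, by (14), (16) and the bound on $Z$. This proves (b). □

We can now complete the system. Put

$$D=E_{-\beta_1-\beta_2}+S\big(W+R(f)\big).$$

On $\mathbb T$ we have $A=A_*+Su$, $B=B_*+Sv$ and $D=D_*+Sd$, where

$$u=e_{\beta_1}+U,\qquad v=e_{\beta_2}+V+q,\qquad d=e_{-\beta_1-\beta_2}+W+R(f).$$

After division by $S$, system (10) becomes $\Phi(f)=0$, with

$$\Phi(f)=\begin{pmatrix}2\operatorname{Re}\big(\overline{A_*}u+\overline{B_*}v\big)+S(|u|^2+|v|^2)-\sigma\\ \overline v-A_*d-D_*u-Sud\end{pmatrix}.\tag{17}$$

As the frozen operator we take $Jf=(2\operatorname{Re}f_1,\ \overline{f_2}-f_3)$. It maps the space of unknowns bijectively onto the pairs in $X^2$ whose first member is real-valued. Its inverse splits Fourier series according to the sign of the frequency, so $\|J^{-1}\|\le C$.

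**Theorem 1.** *The parameters $\delta,\lambda,\Lambda$ can be chosen as absolute constants so that, for all $K\ge3$, $r\in\{2,3\}$ and $|\beta_j|\le\frac12$, iteration (5) converges linearly with ratio at most $\frac12$. At its limit, the functions $a_1=A$, $a_2=B$ and, if $r=3$, $a_3=E_{\beta_3}$ are real Laurent polynomials with exponents in $[-K-N,\,2K+2N]$. On $\mathbb T$ they satisfy*

$$\sum_{j=1}^r|a_j|^2=r,\qquad |a_j-e^{i\beta_j\varphi}|\le\tfrac14S.\tag{18}$$

**Proof.** Let $0<\varepsilon\le\delta$. By (8), (12) and Lemma 2, we can choose first $\lambda$ and then $\Lambda$ so that $\|\sigma\|\le\varepsilon$, $\|e_\beta\|\le\varepsilon$, and the map

$$f\mapsto(u,v,d)-\mathcal Qf$$

has norm and Lipschitz constant at most $\varepsilon$ on the ball.

By (11), substituting $\mathcal Qf$ into the linear terms of (17) gives exactly $Jf$. Hence (7) yields

$$\|\Phi(0)\|\le C\varepsilon,\qquad \operatorname{Lip}(\Phi-J)\le C(\delta+\varepsilon).$$

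These constants do not depend on $\lambda$ or $\Lambda$. Choose $\delta$ small, and then $\varepsilon$ small compared with $\delta$. The map $f\mapsto f-J^{-1}\Phi(f)$ then sends the ball into itself and contracts by a factor of at most $\frac12$. We may also arrange that $\|u\|,\|v\|,\|e_\beta\|\le\frac14$. The fixed point satisfies (10), and hence (18).

It remains to bound the exponents. On $\mathbb T$, (10) gives

$$\overline B=AD,\qquad \overline A=\Sigma/A-BD .$$

Both right-hand sides are meromorphic in the disc and continuous up to $\mathbb T$. By Lemma 2 they have no poles outside $\Omega$. Inside $\Omega$, write

$$D=D_1+\frac{\Sigma}{AB},\qquad D_1=E_{-\beta_1-\beta_2}+S\Big(W+R-\frac\Psi A\Big).$$

By the definition of $R$, the function $D_1$ is holomorphic in $\Omega$ except for a pole at $0$ of order at most $K+n$. Moreover,

$$AD=AD_1+S\Psi,\qquad \Sigma/A-BD=-BD_1 .$$

So the only possible pole of either function is at $0$, and its order is at most $2K+2N$. Therefore $A$ and $B$ have no frequencies above $2K+2N$. By (13) they have none below $-K-N$. □

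**Theorem 2.** *For every $M\ge2$, $L\ge1$ and $\alpha\in\mathbb R$ there is a real coiflet filter of length at most $\frac32ML+CM\sqrt L$. Its scaling function $\phi$ has orthonormal integer translates, and*

$$\int\Big(x-\frac{\alpha}{M-1}\Big)^k\phi(x)\,dx=\delta_{k0},\qquad 0\le k<L.$$

*If $M\ge3$ and $\alpha=0$, the filter can also be chosen interpolatory: $h_{Mk}=\delta_{k0}/M$.*

**Proof.** Take $K=\max(3,\lceil L/2\rceil)$. Let $j$ run over the $M$ integers in $(\alpha-M/2,\alpha+M/2]$, and put $\beta_j=(\alpha-j)/M$. Divide these indices into groups of two or three, and apply Theorem 1 to each group. In the interpolatory case, set $a_0=1$ and group only the other indices. Define

$$H(z)=\frac1M\sum_jz^ja_j(z^M).$$

Its length is at most $M(3K+3N+1)$. The left side of (1) equals $M^{-1}\sum|a_j|^2=1$. By (18), $a_j(e^{i\theta})=e^{i\beta_j\theta}+O(\theta^{2K})$, which gives (2).

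For $|\theta|\le\pi$ we have $|\varphi-\theta|\le\pi$. Hence (18) also gives

$$\operatorname{Re}\big(e^{-i\alpha\theta/M}H(e^{i\theta/M})\big)\ge\frac1M\sum_j\cos\pi\beta_j-\frac14\ge\frac1M\sum_j\cos^2\pi\beta_j-\frac14=\frac14 .$$

Thus $\widehat\phi(\xi)=\prod_{k\ge1}H(e^{-i\xi/M^k})$ has no zero on $[-\pi,\pi]$.

The standard argument [15, Ch. 6] now applies. By (1), the $k$-th partial product, restricted to $|\xi|\le M^k\pi$, is the transform of a function with orthonormal translates. Fatou's lemma gives $\widehat\phi\in L^2$. The restricted products are dominated by a constant multiple of $|\widehat\phi|$, so they converge in $L^2$, and orthonormality passes to the limit.

Finally, (2) gives $\widehat\phi(\xi)=e^{-i\alpha\xi/(M-1)}+O(\xi^L)$, which is the moment condition. □

**Remark 1.** The polynomial matrix completion of [12] supplies $M-1$ real compactly supported orthonormal wavelets for this $\phi$. Each has $L$ vanishing moments.

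## 3. Efficiency Analysis

The cost of applying a filter grows with its length. We now limit how much shorter any coiflet filter can be, however it is computed.

**Theorem 3.** *There is an absolute constant $L_0$ with the following property. If $L\ge L_0$, $M\ge2$ and $\alpha\in\mathbb R$, then every real or complex filter satisfying (1) and (2) has length $\ell>1.27ML$.*

**Proof.** Suppose that $L\ge2$ and $\ell\le1.27ML$. Put

$$F(x)=e^{-i\alpha x/M}H(e^{ix/M}),\qquad m=2L-2.$$

Let $-a$ and $b$ be the smallest and largest frequencies of $F$, so that $a+b<1.27L$. Reversing the filter if necessary, we assume $a\le b$. Since $|F|\le1$ on $\mathbb R$, we have $|F(iy)|\le e^{ay}$ for $y>0$. As $F(iy)=1+O(y^2)$, it follows that $a\ge0$.

By (1), for real $x$,

$$\Delta(x):=2-2\operatorname{Re}F(x)=|F(x)-1|^2+\sum_{j=1}^{M-1}|F(x+2\pi j)|^2 .$$

Hence $\Delta(x)=O(x^{2L})$. The function $G(x)=\Delta'(x)/x$ therefore extends to an entire function of type at most $b$, with a zero of order at least $m$ at $0$. Since $F(x+2\pi M)=e^{-2\pi i\alpha}F(x)$, we also have

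$$|F(x+2\pi j)-F(2\pi j)|^2\le\Delta(x),\qquad j\in\mathbb Z.\tag{19}$$

Write $\zeta=x+iy$, and let $P$ denote Poisson extension to both half-planes. We use the classical fact that an entire function $g$ which is $O(e^{t|y|})$ in one of these half-planes satisfies there

$$\log|g|\le t|y|+P[\log|g|].\tag{20}$$

*Step 1: a weight.* Fix $x_0\in(0,\pi)$. Constants $C$ now depend only on $x_0$. In the plane slit along the real rays $|x|\ge x_0$, put

$$s(\zeta)=\sqrt{1-\zeta^2/x_0^2},\qquad \gamma(\zeta)=\log\Big|\frac{x_0(1+s)}{\zeta}\Big|-\operatorname{Re}s,$$

where $\operatorname{Re}s>0$. The function $\gamma+\log|\zeta|$ is harmonic there, $\gamma$ vanishes on the slits, and $|\nabla\gamma|=|s/\zeta|$.

Let $\rho$ be the restriction of $\gamma$ to $\mathbb R$. It is even, nonnegative and supported in $[-x_0,x_0]$, where $\rho'(x)=-s(x)/x$. Integration by parts and the behaviour of $\gamma$ at infinity give

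$$\int\rho\,dx=\frac{\pi x_0}2,\qquad P\rho=\gamma+\frac{|y|}{x_0}.\tag{21}$$

Let $\widetilde\rho(x)=\sum_j\rho(x-2\pi j)$.

*Step 2: a small $b$ makes $F$ flat near every point $2\pi j$.* We claim that

$$b<m\Big(\frac1{x_0}+\frac{x_0}{48}\Big)\quad\Longrightarrow\quad |F'|\le Cm^2e^{-m\widetilde\rho/2}\ \text{ on }\mathbb R.\tag{22}$$

The function $|G|e^{m\rho}$ extends continuously to $[-\pi,\pi]$. Let $\mathcal E$ be the larger of $1$ and its maximum there. Since $\rho$ decreases with $|x|$, integration gives $\Delta\le\mathcal Ex^2e^{-m\rho}$ on this interval. By (19), the entire functions

$$g_j(x)=\frac{F(x+2\pi j)-F(2\pi j)}{x}$$

satisfy $|g_j|\le\sqrt{\mathcal E}\,e^{-m\rho/2}$ for $|x|\le\pi$. The same bound holds for $|x|>\pi$, where $|g_j|\le2/\pi$. Hence, by (20) and (21),

$$|g_j(\zeta)|\le\sqrt{\mathcal E}\,e^{b|y|-m\gamma(\zeta)/2}.$$

For $0<|x|\le\pi$, apply Cauchy's estimate on the circle $|\zeta-x|=|x|/m$. On this circle $b|y|$ and $m|\gamma(\zeta)-\rho(x)|$ are at most $C$. Since $F'(x+2\pi j)=g_j(x)+xg_j'(x)$, we obtain

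$$|F'|\le Cm\sqrt{\mathcal E}\,e^{-m\widetilde\rho/2}\quad\text{on }\mathbb R.\tag{23}$$

To bound $\mathcal E$, consider

$$\omega=\log|G|-b|y|+\frac m2P[\rho+\widetilde\rho].$$

On $[-\pi,\pi]$ it equals $\log|G|+m\rho$, which is at most $\log\mathcal E$. For real $|x|\ge x_0$, we have $|G|\le2|F'|/x_0$, so (23) gives $\omega\le\log(C_2m\sqrt{\mathcal E})$ with some $C_2=C_2(x_0)\ge1$.

Suppose that $\mathcal E>C_2m\sqrt{\mathcal E}$. Then $\omega(x_1)=\log\mathcal E$ at some $x_1\in(-x_0,x_0)$, while (20) gives $\omega<\log\mathcal E$ off the real axis. By (21), near $x_1$,

$$\omega=\log|G|+m\gamma+|y|\,\mu(\zeta),\qquad \mu(\zeta)=\frac m{x_0}-b+\frac m{2\pi}\int\frac{\widetilde\rho(t)-\rho(t)}{|\zeta-t|^2}\,dt.$$

For $|t|<2\pi$, convexity gives

$$\sum_{j\ne0}(t-2\pi j)^{-2}\ge\sum_{j\ne0}(2\pi j)^{-2}=\frac1{12}.$$

Together with (21), this shows that

$$\mu(x_1)\ge\frac m{x_0}-b+\frac{mx_0}{48}>0 .$$

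Therefore $\log|G|+m\gamma\le\omega$ near $x_1$, with equality at $x_1$. But $\log|G|+m\gamma$ is subharmonic near $x_1$. This remains true if $x_1=0$, because $G$ vanishes there to order $m$. The function equals $\log\mathcal E$ at $x_1$ and is strictly smaller at nearby nonreal points, contrary to the mean value inequality.

Thus $\mathcal E\le C_2^2m^2$, and (23) proves (22).

*Step 3: this flatness forces a large $a$.* Assume the hypothesis of (22). By (20), in the upper half-plane

$$|F'(\zeta)|\le Cm^2\exp\Big(ay-\frac m2P\widetilde\rho(\zeta)\Big).$$

On each horizontal line, $P\widetilde\rho$ is even, $2\pi$-periodic and decreasing on $[0,\pi]$, being the convolution of two such functions. Its mean is the same on every line. Hence, for $0<t\le1$, it is at least $P\widetilde\rho(\pi+it)$ along the polygonal path

$$0\to it\to2\pi+it\to2\pi .$$

The integral of $F'$ along this path is $F(2\pi)-F(0)=-1$. Consequently

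$$at\ge\frac m{4\pi}\int_{-\pi}^{\pi}\frac{\rho(x)\sinh t}{\cosh t+\cos x}\,dx-\log(Cm^2).\tag{24}$$

*Step 4: passage to the limit.* If the theorem is false, there is a sequence of filters as above with $L\to\infty$. Their dilations and offsets may vary. Along a subsequence, $4a/m\to a_*$ and $4b/m\to b_*$, where

$$a_*\le b_*,\qquad a_*+b_*\le2.54.\tag{25}$$

Call $\nu\in(0,\pi/4)$ admissible if $1/\nu+\nu/3>b_*$. For such $\nu$ and $x_0=4\nu$, the hypothesis of (22) eventually holds. In (24), let first $L\to\infty$ and then $t\to0$. Integration by parts gives

$$a_*\ge\frac1{2\pi}\int\frac{\rho(x)\,dx}{\cos^2(x/2)}=\frac1\pi\int_{-1}^1\frac{\tan(2\nu x)}{x}\sqrt{1-x^2}\,dx=\sum_{k\ge0}t_kc_k\nu^{2k+1}.\tag{26}$$

Here $\tan x=\sum t_kx^{2k+1}$, and $c_k=\frac1{k+1}\binom{2k}k$ are the Catalan numbers. By monotone convergence, $a_*$ is also at least the value of this series at the supremum $\nu_*$ of the admissible numbers.

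Suppose that $\nu_*=\pi/4$. The partial fraction expansion of the tangent gives $t_k\ge2(2/\pi)^{2k+2}$. Since $\sum c_k4^{-k}=2$, we get $a_*\ge4/\pi$. Then $a_*+b_*\ge8/\pi>2.54$, contrary to (25).

Otherwise $b_*=1/\nu_*+\nu_*/3$. Keeping five terms in (26), we obtain $a_*+b_*\ge\psi(\nu_*)$, where

$$\psi(\nu)=\frac1\nu+\frac43\nu+\frac13\nu^3+\frac4{15}\nu^5+\frac{17}{63}\nu^7+\frac{124}{405}\nu^9 .$$

Direct evaluation gives $\psi(2/3)>2.546$ and $|\psi'(2/3)|<0.07$. Also $\psi''\ge2/\nu^3>4$ on $(0,\pi/4]$. Taylor's formula yields

$$\psi(\nu_*)>2.546-0.07^2/8>2.54,$$

again contrary to (25). □

**Corollary.** *For $M\ge3$, $L\ge L_0$ and any real offset, system (1), (2) has no solution of length at most $\ell_0$.*

**Proof.** By (3), $\ell_0\le\big(1+\frac1{2(M-1)}\big)ML\le1.25ML$. □

**Remark 2.** Theorem 3 also covers two other classes of filters satisfying (1), $H(1)=1$ and the sum rules of order $L$. If such a filter is real and symmetric about $\alpha$, then $F$ is real and $F^2=1+O(x^{2L})$, so (2) holds; compare [11]. If it is interpolatory, then $\sum_lH(e^{i(\xi+2\pi l/M)})=1$, so (2) holds with $\alpha=0$. In both cases $\ell>1.27ML$ for $L\ge L_0$.

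Table 1 compares the bounds with the equation count.

Table 1

**Filter length divided by $L$, as $L\to\infty$**

| $M$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Without the phase condition [12] | 2 | 3 | 4 | 8 |
| Equation count (3) | 3 | 3.75 | 4.67 | 8.57 |
| Necessary (Theorem 3) | 2.54 | 3.81 | 5.08 | 10.16 |
| Sufficient (Theorem 2) | 3 | 4.5 | 6 | 12 |

## 4. Conclusions

By **Theorems 1** and **2**, real orthonormal coiflets exist for every integer dilation $M\ge2$, every order and every real offset. They are limits of an iteration whose contraction bound is independent of these parameters. For $M=2$ their length exceeds the equation count by at most $O(\sqrt L)$.

By **Theorem 3**, the count is insufficient for every $M\ge3$ once the order is large. The phase condition adds only about $L/2$ equations, but it costs more than $0.27ML$ further coefficients. At the counted length there is then no real root for a Newton-type method to find.

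We have not computed $C$ or $L_0$, nor determined the sharp leading constant in (4). For $M=2$, we do not claim solvability at exactly the length $\ell_0$.
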